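# From the Pauli–Fierz Hamiltonian to the Rabi model for circular Rydberg atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spinless electron, bound to a fixed core and minimally coupled to all the modes of a perfectly conducting cavity. The ultraviolet form factor is fixed, and so is the charge, which is assumed to be small. We let the principal quantum number $n$ tend to infinity and dilate the cavity so that one mode stays resonant. We prove that, on dressed circular states and for times of order $n^4$, the dynamics converges to that of a rotor coupled to one bosonic mode, also in the presence of an external control. Near resonance, the Rabi and Jaynes–Cummings models reproduce this limit over any fixed number of vacuum Rabi oscillations, with an error of optimal order $\alpha^{3/2}$, where $\alpha$ is the fine structure constant. Finally, for large $n$ the dressed states can be approximately steered into one another, up to a phase, by a field acting on the resonant mode.

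## 1. Introduction and description of the models

### 1.1 The Rabi model and the problem of its derivation

Cavity quantum electrodynamics is usually based on the Rabi Hamiltonian
$$H_{\rm Rabi}=\omega_{\rm c}\,a^\dagger a+\tfrac{\Omega}{2}(\sigma_3-1)+g\,(a+a^\dagger)\sigma_1 ,\tag{1}$$
or on the Jaynes–Cummings Hamiltonian [JC], whose last term is $g(a\sigma_++a^\dagger\sigma_-)$.

Boscain, Mason, Panati and Sigalotti [BMPS] prove that (1) is approximately controllable for almost every $g$. They motivate the model by a circular Rydberg atom in a microwave cavity. Starting from the Pauli–Fierz Hamiltonian, they reach (1) heuristically through the dipole, single-mode and two-level approximations, and they point out that a rigorous derivation in a scaling limit is missing.

We give such a derivation. The main difficulty is that the discarded modes shift the atomic levels by much more than the coupling which is retained. We find that the dipole, single-mode and rotating wave approximations become exact as $n\to\infty$ at fixed small charge, once the mass is renormalized. The two-level approximation does not. It becomes exact when the charge tends to zero afterwards.

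### 1.2 The Pauli–Fierz model in a cavity

We set $\hbar$, the speed of light and the bare mass equal to one. The charge is $e>0$, and $\alpha=e^2/4\pi$. The form factor $\varphi\in C_c^\infty(\mathbb R^3)$ is real and radial, with $\int\varphi=1$. On a bosonic Fock space $\mathcal F(\mathfrak h)$ we use the second quantizations $\Gamma$, $d\Gamma$ and the fields $\mathcal A(f)=a(f)+a^\dagger(f)$. The quadratic form of an operator $T$ is written $T[\psi]$.

Let $\mathcal C$ be a smooth bounded domain containing the closed unit ball. The cavity is $L\mathcal C$. Consider $\operatorname{curl}\operatorname{curl}$ on $L^2(L\mathcal C;\mathbb C^3)$, with vanishing tangential component on the boundary. The one-photon space $\mathfrak h_L$ is the orthogonal complement of its kernel. On this space $\omega_L=(\operatorname{curl}\operatorname{curl})^{1/2}$ has discrete positive spectrum.

Extending fields by zero, we denote by $\mathsf p_L$ the orthogonal projection of $L^2(\mathbb R^3;\mathbb C^3)$ onto $\mathfrak h_L$. The value $L=\infty$ refers to free space. Set
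$$G^L_{i,x}=(2\omega_L)^{-1/2}\mathsf p_L\big(\varphi(\cdot-x)\mathbf e_i\big),\qquad i=1,2,3 .$$
The Pauli–Fierz Hamiltonian [Sp] on $L^2(\mathbb R^3)\otimes\mathcal F(\mathfrak h_L)$ is defined by the form
$$H_L=\tfrac12\big(p-e\mathcal A(G^L_x)\big)^2+d\Gamma(\omega_L)+V(x),\qquad p=-i\nabla_x .\tag{2}$$
Here $V$ is real and bounded, and $V(x)=-\alpha/|x|+o(|x|^{-2})$ at infinity. This includes the smeared Coulomb potential of [BMPS]. As in that paper, the walls act only on the transverse field.

### 1.3 Circular states and the rotor–boson model

For small $e$, a free electron at rest has a renormalized mass $m_*$ and a photon cloud $\psi_*\in\mathcal F(\mathfrak h_\infty)$; see Proposition 5. We write $\psi^x=\mathrm e^{-ix\cdot P_f}\psi$ for the translate of $\psi$, where $P_f$ is the field momentum.

The normalized circular eigenfunctions of $p^2/2m_*-\alpha/|x|$ and their energies are
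$$\phi_j(x)=c_j(x_1+ix_2)^{j-1}\mathrm e^{-m_*\alpha|x|/j},\qquad \mathcal E(j)=-\frac{m_*\alpha^2}{2j^2},$$
with $c_j>0$. We set $\phi_j=0$ for $j\le0$. The radius of the $n$-th orbit, its frequency and our unit of energy are
$$r_n=\frac{n^2}{m_*\alpha},\qquad \Omega_n=\frac{m_*\alpha^2}{n^3},\qquad \varepsilon_n=\frac{\Omega_n}{n}.$$

Fix an eigenvalue $\nu$ of $\omega_1$ and a real orthonormal basis $(\mathbf u_q)$ of its eigenspace. Put $z_q=i\big(\mathbf u_{q,1}(0)+i\mathbf u_{q,2}(0)\big)$ and $\mu=(\sum_q|z_q|^2)^{1/2}$.

**Assumption 1.** We have $\mu\ne0$, and $L=L_n$ satisfies $\nu/L=\Omega_n+\delta\varepsilon_n+o(\varepsilon_n)$ for some $\delta\in\mathbb R$.

The resonant mode and the coupling constant are
$$b=\mu^{-1}L^{-3/2}\sum_q z_q\mathbf u_q(\cdot/L),\qquad \gamma=\frac{e\alpha\mu}{(2\nu)^{3/2}}=\sqrt{\frac\pi2}\,\mu\Big(\frac\alpha\nu\Big)^{3/2}.\tag{3}$$
Let $\mathcal K=\ell^2(\mathbb Z)\otimes\ell^2(\mathbb N)$, with basis $|\ell,k\rangle$. Let $S|\ell\rangle=|\ell+1\rangle$, and let $a$ be the annihilation operator of the second factor. The *rotor–boson model* is
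$$H_{\rm rot}=-\tfrac32\ell^2+\delta\,a^\dagger a+\gamma\,(Sa+S^*a^\dagger).\tag{4}$$
It commutes with $\mathsf N=\ell+a^\dagger a$. We set $H_{\rm eff}=n\mathsf N+H_{\rm rot}$.

The reason for (4) is a coincidence of scales. The dipole moment is of order $n^2$ and the vacuum field of the mode is of order $n^{-6}$. Their product has the same order $n^{-4}$ as the anharmonicity of the Bohr levels.

We identify $\mathcal K$ with dressed states through the contraction
$$\big(J_n|\ell,k\rangle\big)(x)=\phi_{n+\ell}(x)\,\frac{a^\dagger(b)^k}{\sqrt{k!}}\;\Gamma\big(\mathsf p_L-|b\rangle\langle b|\big)\psi_*^x .\tag{5}$$

### 1.4 The external control field

Following [BMPS], the control acts on the resonant mode. We write $X$ both for $\mathcal A(b)/\sqrt2$ and for $(a+a^\dagger)/\sqrt2$. For a real piecewise constant function $u$, let $\Upsilon^u_n(t)$ and $U^u_n(t)$ be the propagators generated by
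$$\varepsilon_n^{-1}(H_{L_n}-\mathsf E_n)+u(t)X\qquad\text{and}\qquad H_{\rm eff}+u(t)X .\tag{6}$$
The real constant $\mathsf E_n$, defined in Lemma 7, only fixes a phase. The physical time is $t/\varepsilon_n$, which amounts to a number of revolutions of order $nt$.

The first operator in (6) is self-adjoint by the Kato–Rellich theorem. The second is essentially self-adjoint on finite sums, by Nelson's commutator theorem with $1+\ell^2+a^\dagger a$.

### 1.5 Other related results

Effective dynamics for dressed electrons were derived by Teufel and Spohn [TS] for massive photons and by Tenuta [Te] for heavy particles. Bach, Chen, Faupin, Fröhlich and Sigal [BCFFS] treat a fixed small charge in a potential $V(\epsilon x)$, for times short compared with $\epsilon^{-2/3}$. These are free-space results in which radiation is a small correction. Here emission and reabsorption are effects of order one.

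The passage from the Rabi to the Jaynes–Cummings model is justified in [BFHL], and the controllability of the latter is studied in [PP]. Both works start from a two-level model. The two-level truncation is discussed at the physical level in [DB]. Hamiltonians of the form (4) are familiar from the free-electron laser [Kl].

## 2. Derivation and control of the effective models

In this section $0<e\le e_0$ and Assumption 1 holds. The constant $e_0>0$ depends only on $\varphi$. The data $e,\varphi,V,\mathcal C,\nu,\delta$ do not depend on $n$. Our main result is the following.

**Theorem 1.** *For every $\xi\in\mathcal K$ and $T>0$ we have $\|J_n\xi\|\to\|\xi\|$ and*
$$\lim_{n\to\infty}\ \sup_{0\le t\le T,\ \|u\|_{L^1}\le T}\big\|\Upsilon_n^u(t)J_n\xi-J_nU_n^u(t)\xi\big\|=0 .$$

Identify the levels $\ell=0$ and $\ell=-1$ with spin up and spin down. Let $R_n^u(t)$ be the propagator of $H_{\rm Rabi}+u(t)X$, with $\omega_{\rm c}=n+\delta$, $\Omega=n+\frac32$ and $g=\gamma$.

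**Theorem 2.** *Assume $|\delta-\frac32|\le1$ and $\gamma\le1$. Let $T>0$ and let $\xi$ be a finite combination of the vectors $|0,k\rangle$ and $|-1,k\rangle$. Then*
$$\limsup_{n\to\infty}\ \sup_{0\le t\le T/\gamma,\ \|u\|_{L^1}\le T}\big\|\Upsilon_n^u(t)J_n\xi-J_nR_n^u(t)\xi\big\|\le C\gamma,$$
*where $C$ depends only on $\xi$ and $T$. For $\gamma$ small enough, $u=0$, $t=1$ and $\xi=|-1,0\rangle$, the lower limit of this norm is at least $\gamma/3$. Both statements also hold for the Jaynes–Cummings propagator.*

In particular, if $e\to0$ and $n\to\infty$ fast enough, the Rabi model is asymptotically exact over any fixed number of vacuum Rabi oscillations.

**Theorem 3.** *Let $\xi_0,\xi_1\in\mathcal K$ be unit vectors and let $\eta>0$. There is $T>0$ such that, for all large $n$, one can find $t\le T$, $\beta\in\mathbb R$ and a piecewise constant $u\ge0$ with*
$$\|\Upsilon^u_n(t)J_n\xi_0-\mathrm e^{i\beta}J_n\xi_1\|<\eta .$$
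*The physical amplitude $\varepsilon_nu$ can be taken $O(n^{-2})$.*

We do not compute $e_0$. Notice also that $g/\omega_{\rm c}\to0$ in this limit, so the results do not concern the ultrastrong coupling regime of circuit QED.

## 3. Preliminary results

We begin with a quantitative form of analytic perturbation theory [Ka, Chapter VII].

**Lemma 4.** *There is an absolute constant $\eta_0>0$ with the following property. Let the bottom $E_0$ of the spectrum of $T_0$ be a simple eigenvalue with gap at least $g_0$. Let $W(z)$ be a polynomial family of forms, symmetric for real $z$, with $W(0)=0$. Assume that*
$$|W(z)[\psi]|\le\eta_0\,(T_0-E_0+g_0)[\psi]$$
*for $z$ in a convex neighbourhood of $0$ in $\mathbb C^d$. Then $T_0+W(z)$ has exactly one eigenvalue $E(z)$ within distance $g_0/2$ of $E_0$. It is simple and holomorphic, and its Riesz projection is holomorphic with norm at most $3$. For real $z$ it is the lowest eigenvalue and has gap at least $g_0/2$.*

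This follows from the Neumann series on the circle of radius $g_0/2$ and from the min-max principle.

In free space we write $\omega$, $G_x$ for $\omega_\infty$, $G^\infty_x$, and $H_f=d\Gamma(\omega)$. For dyadic $s\le1$, let $\mathcal F_s\subset\mathcal F(\mathfrak h_\infty)$ be the Fock space of the photons with $\omega\ge s$. The energy and momentum of the other photons are denoted by $H_{<s}$ and $P_{<s}$.

Conjugation by $\mathrm e^{ix\cdot P_f}$ reduces the free electron with infrared cutoff $s$ to the fibers
$$K_s(P)=\tfrac12(P-v_s)^2+H_f,\qquad v_s=P_f+e\mathcal A\big(1(\omega\ge s)G_0\big),$$
acting on $\mathcal F_s$. Let $E_s(P)=\inf\operatorname{spec}K_s(P)$, a radial function of $P$, and let $\lambda_s=\log(4/s)$.

**Proposition 5.** *There are $e_0,C>0$ and $c_1\in(0,\frac14]$, depending only on $\varphi$, such that the following holds for $e\le e_0$. For $|P|\le c_1s^{1/2}$, $E_s(P)$ is a simple eigenvalue with gap at least $s/2$. Let $\Pi_s(P)$ be its eigenprojection, and let $\psi_s\in\operatorname{Ran}\Pi_s(0)$ be the unit vector with positive vacuum component. There exist $E_*\in\mathbb R$, $m_*>0$ and a unit vector $\psi_*$ such that*
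$$|E_s(0)-E_*|\le Ce^2s^2,\quad \|\nabla^2E_s(0)-m_*^{-1}\|\le Cs,\quad \Big|E_s(P)-E_*-\frac{P^2}{2m_*}\Big|\le Cs^2\lambda_s,$$
$$\tfrac12\le\nabla^2E_s(P)\le2,\qquad\|\nabla\Pi_s(P)\|\le C\lambda_s,\qquad\|\psi_s-\psi_*\|\le Cs^{1/2}.$$

By uniqueness, $\psi_s$ is rotation invariant.

**Proposition 6.** *After decreasing $e_0$, there are $c,C>0$ such that the following holds for every small dyadic $\tau$. Let $K(P)$ be the fiber Hamiltonian on $\mathcal F(\mathfrak h_\infty)$ with coupling $\chi(\omega)G_0$, where $0\le\chi\le1$ and $\chi=1$ on $[\tau,\infty)$. Let $Q=1-\Pi_\tau(0)$ act on the tensor factor $\mathcal F_\tau$. Then, for all $P\in\mathbb R^3$,*
$$K(P)\ge E_*+\min\Big(\frac{P^2}{2m_*},c\tau\Big)+c\tau Q+cH_{<\tau}-C\tau^2\lambda_\tau^2 .$$

The existence of $m_*$ and $\psi_*$ is known [BCFS, FP, HS]. Since we need these particular rates, both propositions are proved in the Appendix.

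## 4. Proof of Theorem 1

Constants may now depend on $e$, $V$ and the cavity. We fix $\kappa=1/100$ and two scales,
$$\sigma=n^{-3+\kappa},\qquad \tau\in[n^{-2}\log n,\,2n^{-2}\log n)\ \text{ dyadic}.$$
Let $\chi_{\rm h},\chi_{\rm s}\ge0$ be smooth functions of $\omega/\sigma$ with $\chi_{\rm h}^2+\chi_{\rm s}^2=1$, such that $\chi_{\rm h}=0$ for $\omega\le\sigma$ and $\chi_{\rm h}=1$ for $\omega\ge2\sigma$.

We first replace the modes above $\sigma$ by free-space photons. Angular momentum is then conserved, and the dressed circular states become isolated ground states of its sectors (Steps 1–3). We next couple these states to the low modes of the cavity (Step 4). Finite speed of propagation carries the resulting quasimodes over to $H_L$ (Step 5), and Duhamel's formula concludes (Step 6).

Let $D$ be the solid torus of points at distance less than $r_n/2$ from the orbit $\{x_3=0,\ |x|=r_n\}$. Fix an axisymmetric cutoff $\chi_D\in C_c^\infty(D)$, a function of $x/r_n$, equal to one within distance $r_n/4$ of the orbit.

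We use the following consequences of the explicit formula for $\phi_j$, for $|j-n|\le2\sqrt n$. The function $\phi_j$ and its derivatives are $O(n^{-\infty})$ in $L^2$ at distance more than $r_n/8$ from the orbit, and $\||p|^r\phi_j\|=O(n^{-r})$ for $r=1,2$. For $j-n$ fixed,
$$\|(x_1\pm ix_2)\phi_j-r_n\phi_{j\pm1}\|+\|x_3\phi_j\|=O(n^{3/2}).\tag{7}$$

### 4.1 Step 1: Dressed circular levels

Let $M_{\rm ph}$ be the one-photon angular momentum about the third axis. Let $\mathfrak h'\subset\mathfrak h_\infty$ be the range of
$$\mathsf p'=1(\omega\ge\tau)+1\big(\sigma\le\omega<\tau,\ |M_{\rm ph}|\le n^{\kappa/2}\big),$$
and set $G'_x=\mathsf p'\chi_{\rm h}G_x$. In Fourier variables one sees that $\|M_{\rm ph}^r1(\omega<\tau)G_x\|\le C_r(1+\tau|x|)^r$ for every $r$. Hence
$$\sup_{x\in D}\|G'_x-\chi_{\rm h}G_x\|=O(n^{-\infty}).\tag{8}$$
On $L^2(D)\otimes\mathcal F(\mathfrak h')$, with Dirichlet conditions, define
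$$H'=\tfrac12Y^2+H_f-\alpha/|x|,\qquad Y=p-e\mathcal A(G'_x).$$
This operator commutes with the total angular momentum $M$ about the third axis.

**Lemma 7.** *We have $H'\ge E_*-Cn^{-2}$. For $|j-n|\le2\sqrt n$, the bottom $\mathsf E_j$ of the spectrum of $H'$ in the sector $M=j-1$ is a simple eigenvalue with gap at least $cn^{-3}$. For a suitable unit eigenvector $\Psi_j$,*
$$\mathsf E_j=E_*+\mathcal E(j)+O(n^{-4+\kappa}),\qquad\|\Psi_j-\phi_j\psi_\tau^x\|=O(n^{-1/2+\kappa}).\tag{9}$$

*Proof.* Extend the potential outside $D$ as $V_n=n^{-2}V_1(\cdot/n^2)$, with $V_1\in C_c^\infty$ radial and $-\alpha/|y|\le V_1(y)\le0$. Extend vectors by zero in $x$ and by the vacuum outside $\mathfrak h'$. By (8), we may apply Proposition 6 after conjugation by $\mathrm e^{ix\cdot P_f}$.

We then undo this conjugation for the photons below $\tau$. This replaces $p$ by $p+P_{<\tau}$, and changes the truncated kinetic energy by at most $C\tau^{1/2}H_{<\tau}$. Up to a rotation invariant unitary transformation, we obtain
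$$H'\ge E_*+h+c\tau Q+\tfrac c2H_{<\tau}-Cn^{-4+\kappa},\qquad h=\min\Big(\frac{p^2}{2m_*},c\tau\Big)+V_n .\tag{10}$$
This gives the first claim. The three operators on the right act on different tensor factors.

Take a radial partition $\chi_1(p)^2+\chi_2(p)^2=1$ on the scale $\tau^{1/2}$. We require $p^2/2m_*\le c\tau$ on the support of $\chi_1$ and $p^2/2m_*\ge c\tau/4$ on that of $\chi_2$. The localization error for $V_n$ has norm at most $C\tau^{-1}\int|k|^2|\hat V_n(k)|\,dk\le Cn^{-4}$. Since $\tau\gg\|V_n\|_\infty$,
$$h\ge\chi_1\Big(\frac{p^2}{2m_*}-\frac\alpha{|x|}\Big)\chi_1-Cn^{-4}.$$
Thus, at electronic angular momentum $j'-1\ge0$, the first two min-max values of $h$ are at least $\mathcal E(j')-Cn^{-4}$ and $\mathcal E(j'+1)-Cn^{-4}$.

Consider $h+c\tau Q+\frac c2H_{<\tau}$ in the sector $M=j-1$. It is nonnegative on $\operatorname{Ran}Q$. On $\ker Q$ the photons above $\tau$ carry no angular momentum. If those below $\tau$ carry $m'$, then $|m'|\le n^{\kappa/2}H_{<\tau}/\sigma$, and
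$$h\ge\mathcal E(j)-Cn^{-3}|m'|-Cn^{-4}\ge\mathcal E(j)-Cn^{-\kappa/2}H_{<\tau}-Cn^{-4}.$$
(For $|m'|>n/2$ use $h\ge-Cn^{-2}$.) If such a photon is present, then $H_{<\tau}\ge\sigma\gg n^{-3}$ and the operator exceeds $\mathcal E(j+1)$. Otherwise it equals $h$ at angular momentum $j-1$. So the first two min-max values of $H'-E_*$ in the sector are at least $\mathcal E(j)$ and $\mathcal E(j+1)$, up to $O(n^{-4+\kappa})$.

For the upper bound put $y(P)=P\cdot\nabla\Pi_\tau(0)\psi_\tau$. This vector is orthogonal to $\psi_\tau$ and has norm at most $C|P|\lambda_\tau$. The function
$$P\mapsto(K_\tau(P)-E_\tau(0))[\psi_\tau+y(P)]$$
is a radial polynomial of degree four. It agrees with $E_\tau(P)-E_\tau(0)$ to second order, and its quartic part is $\frac12P^2\|y(P)\|^2$.

In the representation (10), take the trial vector $(\psi_\tau+y(p))\chi_D\phi_j$, with no photons below $\tau$. It is supported in $D$ and has $M=j-1$. The coupling below $\tau$ contributes $O(\tau^2)$ to its energy. By Proposition 5 its Rayleigh quotient is therefore $E_*+\mathcal E(j)+O(n^{-4+\kappa})$.

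This proves the statements on the eigenvalue and the gap. The gap then shows that the trial vector is within $O(n^{-1/2+\kappa})$ of an eigenvector. ∎

### 4.2 Step 2: Level spacings

The error in (9) is larger than $\varepsilon_n$. We improve it for differences of levels by making the angular momentum a complex parameter.

**Lemma 8.** *For fixed $\ell\in\mathbb Z$, $\ \mathsf E_{n+\ell}-\mathsf E_n=\varepsilon_n\big(n\ell-\frac32\ell^2+o(1)\big)$.*

*Proof.* Let $\theta$ be the azimuthal angle. Replace $p$ by $p+z\nabla\theta$ in $H'$, restrict to $M=n-1$, and call the result $H'(z)$. For integer $z$, multiplication by $\mathrm e^{iz\theta}$ shows that its lowest eigenvalue is $\mathsf E_{n+z}$. Write
$$H'(z)-z\Omega_n=H'(0)+zW+\tfrac12z^2|\nabla\theta|^2,$$
and note that $|\nabla\theta|\le Cn^{-2}$ on $D$. By (9), the left side is at least $\mathsf E_n-Cn^{-3}$ at $z=\pm\lfloor\sqrt n\rfloor$. Hence
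$$\pm W\le Cn^{-1/2}\big(H'(0)-\mathsf E_n+n^{-3}\big).$$
By Lemma 4, the lowest eigenvalue extends to a holomorphic function $\mathsf E(z)$ on $|z|<c\sqrt n$. On this disc
$$f(z)=\mathsf E(z)-E_*-\mathcal E(n+z)=O(n^{-3}).$$
Cauchy's estimate gives $f'''=O(n^{-9/2})$ on the disc of half the radius. At the integers, $f=O(n^{-4+\kappa})$ by (9). Taylor's formula at $z=\pm\lfloor n^{1/6}\rfloor$ now gives
$$n^{1/6}|f'(0)|+n^{1/3}|f''(0)|=O(n^{-4+\kappa}).$$
So $f(\ell)-f(0)=o(n^{-4})$, and it remains to expand $\mathcal E(n+\ell)$. ∎

### 4.3 Step 3: Localization of the electron and of its cloud

From now on $j-n$ is fixed. Put $\hat\Psi_j=\chi_D\Psi_j$. Let $N_f$ be the photon number, and let $\mathbf a:\mathcal F(\mathfrak h)\to\mathfrak h\otimes\mathcal F(\mathfrak h)$ be the annihilation map, so that $\|\mathbf a\psi\|=\|N_f^{1/2}\psi\|$.

**Lemma 9.** *(i) Both $\hat\Psi_j-\Psi_j$ and $(H'-\mathsf E_j)\hat\Psi_j$ are $O(n^{-\infty})$.*

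*(ii) Let $B$ map $\mathfrak h'$ into a Hilbert space, with $\|B\|\le2n$. Suppose that $B\mathrm e^{it\omega}G'_x=O(n^{-\infty})$ uniformly for $x\in D$ and $|t|\le L/4$. Then $(B\otimes1)\mathbf a\Psi_j=O(n^{-\infty})$.*

*Proof.* (i) Let $\chi$ be a smooth axisymmetric function of $x/r_n$, with $0\le\chi\le1$, which vanishes within $r_n/8$ of the orbit. The eigenvalue equation gives
$$(H'-\mathsf E_j)[\chi\Psi_j]=\tfrac12\||\nabla\chi|\Psi_j\|^2\le Cn^{-4}\|1_{\operatorname{supp}\chi}\Psi_j\|^2 .$$
By (9), $\|1_{\operatorname{supp}\chi}\Psi_j\|\to0$. Hence $|\langle\Psi_j,\chi\Psi_j\rangle|\le o(1)\|\chi\Psi_j\|$, and the left side is at least $cn^{-3}\|\chi\Psi_j\|^2$.

Iterating with nested cutoffs gives $\chi\Psi_j=O(n^{-\infty})$ for any such $\chi$ that vanishes within $r_n/6$ of the orbit. The same identity then gives $Y\chi\Psi_j=O(n^{-\infty})$. The claim follows from $[H',\chi_D]=-i\nabla\chi_D\cdot Y-\frac12\Delta\chi_D$.

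(ii) Test the eigenvalue equation against $F^2\Psi_j$, with $F=\min(N_f+1,R)^{1/2}$. Since $[F,Y]$ is bounded uniformly in $R$, this shows that $N_f^{1/2}\Psi_j$ lies in the form domain. The commutation relations and $\operatorname{div}_xG'_x=0$ then give the pull-through formula (compare [GLL])
$$(\omega+H'-\mathsf E_j)\,\mathbf a\Psi_j=e\sum_iG'_{i,x}\otimes Y_i\Psi_j=:Z .$$
The vector $\mathbf a\Psi_j$ has total angular momentum $j-1$. On that sector $\omega+H'-\mathsf E_j\ge\sigma/2$, by Lemma 7. Indeed, if $\omega\ge\tau$ we use $H'\ge E_*-Cn^{-2}$. Otherwise $|M_{\rm ph}|\le n^{\kappa/2}$, so that $H'-\mathsf E_j\ge-Cn^{-3+\kappa/2}$.

Choose a smooth function $r_0$ which vanishes below $1/4$ and satisfies $r_0(\lambda)=1/\lambda$ above $1/2$. It lies in every Sobolev space $H^k$. Therefore $\sigma^{-1}r_0(\lambda/\sigma)=\int \hat r(t)\mathrm e^{it\lambda}dt$, with $\int(1+\sigma|t|)^k|\hat r|\,dt\le C_k/\sigma$. It follows that
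$$\|(B\otimes1)\mathbf a\Psi_j\|\le\int|\hat r(t)|\,\|(B\mathrm e^{it\omega}\otimes1)Z\|\,dt .$$
The part $|t|\le L/4$ is $O(n^{-\infty})$ by the hypothesis and $\|Y\Psi_j\|\le C$. So is the rest, because $\sigma L\ge cn^\kappa$. ∎

### 4.4 Step 4: Coupling to the low modes

Let $\mathfrak s\subset\mathfrak h_L$ be the spectral subspace $\omega_L\le2\sigma$, with field energy $H_{\rm s}$. Let $G^{\rm s}_x=\chi_{\rm s}(\omega_L)G^L_x$. On $L^2(D)\otimes\mathcal F(\mathfrak h')\otimes\mathcal F(\mathfrak s)$ define
$$H^\#=\tfrac12(Y^\#)^2+H_f+H_{\rm s}-\alpha/|x|,\qquad Y^\#=Y-e\mathcal A(G^{\rm s}_x).$$
Every $w\in\mathfrak s$ is divergence free, so $\|\Delta^kw\|\le(2\sigma)^{2k}\|w\|$ inside the cavity. Elliptic estimates on balls of radius $1/\sigma$ give $|\partial^\beta w(x)|\le C\sigma^{3/2+|\beta|}\|w\|$ for $|x|\le L/2$. By duality and $\omega_L\ge c/L$,
$$\|\partial_x^\beta G^{\rm s}_x\|\le CL^{1/2}\sigma^{3/2+|\beta|},\qquad |x|\le L/4 .\tag{11}$$

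We embed $\mathcal K$ in $\ell^2(\mathbb Z)\otimes\mathcal F(\mathfrak s)$ through the mode $b$. In this step $\ell$ and the number of photons in $\mathfrak s$ stay bounded. Set
$$I(|\ell\rangle\otimes\eta)=\hat\Psi_{n+\ell}\otimes\eta,\qquad \mathsf h=\mathsf E_{n+\ell}+H_{\rm s},\qquad \mathsf x=r_n\Big(\frac{S+S^*}2,\frac{S-S^*}{2i},0\Big).$$
With $H^0=H'+H_{\rm s}$, Lemma 9, (7) and (9) give
$$H^0I=I\mathsf h+O(n^{-\infty}),\qquad xI=I\mathsf x+O(n^{3/2+\kappa}).\tag{12}$$

**Lemma 10.** *There is a linear map $\xi\mapsto\Phi^\#_\xi$ on finite sums in $\mathcal K$ such that $\Phi^\#_\xi=I\xi+o(1)$ and $X\Phi^\#_\xi=\Phi^\#_{X\xi}+o(1)$. Moreover, uniformly for $\Theta$ in the form domain,*
$$\big|\langle\Theta,(H^\#-\mathsf E_n)\Phi_\xi^\#-\varepsilon_n\Phi^\#_{H_{\rm eff}\xi}\rangle\big|\le o(n^{-4})\big(\|\Theta\|+\|Y^\#\Theta\|\big).\tag{13}$$
*Each $\Phi^\#_\xi$ is a finite sum $\sum_\ell\hat\Psi_{n+\ell}(x)\otimes\eta_\ell(x)$, where $\eta_\ell$, $\nabla\eta_\ell$ and $N_f^{1/2}\eta_\ell$ are uniformly bounded on $D$.*

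*Proof.* We pass to the dipole gauge for the low modes. Let $f_x=e\,x\cdot G^{\rm s}_0$ and $\mathcal U=\mathrm e^{i\mathcal A(f_x)}$. The fields $G^{\rm s}_x$ are real, so the operators $\mathcal A(G^{\rm s}_{i,x})$ commute. They are also divergence free in $x$. Hence $\mathcal U^*Y^\#\mathcal U=Y-e\tilde A$ and
$$\mathcal U^*H^\#\mathcal U=H^0+x\cdot F-eY\cdot\tilde A+\tfrac12e^2\tilde A^2+\langle f_x,\omega_Lf_x\rangle,\tag{14}$$
where $\tilde A=\mathcal A(G^{\rm s}_x-G^{\rm s}_0)$ and $F=e\mathcal A(i\omega_LG^{\rm s}_0)$.

Let $B_{im}=\mathcal A(\partial_mG^{\rm s}_{i,0})$. By (11), on the vectors considered,
$$F,\ B_{im}=O(n^{-6+4\kappa}),\qquad\tilde A_i=\sum_mx_mB_{im}+O(n^{-5+4\kappa}),$$
and the last two terms of (14) are $O(n^{-5+4\kappa})$.

We write $\equiv$ for equality modulo terms $R_0+\sum_i(Y-e\tilde A)_iR_i$ in which all of $R_0,\dots,R_3$ have norm $o(n^{-4})$. After applying $\mathcal U$, such terms obey the bound (13). Since the photon numbers are bounded, $Y_i$ may be used here in place of $(Y-e\tilde A)_i$.

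Take $\xi=|\ell,k\rangle$, so that $\mathsf h\xi=\lambda\xi$ with $\lambda=\mathsf E_{n+\ell}+k\nu/L$. By (12),
$$(\mathcal U^*H^\#\mathcal U-\lambda)I\xi\equiv I(\mathsf x\cdot F)\xi-e\sum_iY_iI\beta_i,\qquad\beta_i=\sum_m\mathsf x_mB_{im}\xi=O(n^{-4+4\kappa}).\tag{15}$$
We remove the nonresonant part of the first term, and the whole second term, by two correctors.

*The electric term.* We have
$$\mathsf x\cdot F=\tfrac12r_n\big[S(F_1-iF_2)+S^*(F_1+iF_2)\big].$$
Split $(\mathsf x\cdot F)\xi=\xi_{\rm res}+\xi_{\rm non}$. The part $\xi_{\rm res}$ lowers $\ell$ and creates a photon of frequency $\nu/L$, or raises $\ell$ and annihilates one.

The component of $i\omega_L(G^{\rm s}_{1,0}+iG^{\rm s}_{2,0})$ at frequency $\nu/L$ is $(\nu/2L)^{1/2}L^{-3/2}\mu\,(b+o(1))$. Since $r_n\Omega_n=\alpha/n$, definition (3) gives
$$\xi_{\rm res}=\varepsilon_n\gamma(Sa+S^*a^\dagger)\xi+o(n^{-4}).$$
Because $\nu$ is isolated in the spectrum of $\omega_1$, Lemma 8 gives $|\mathsf h-\lambda|\ge cn^{-3}$ on all the components of $\xi_{\rm non}$. Thus
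$$\xi'=-(\mathsf h-\lambda)^{-1}\xi_{\rm non}=O(n^{-1+4\kappa}).$$

*The multipole term.* From $[H^0,x_i]=-iY_i$ we get
$$(H^0-\lambda)\,ie\,x_iI\beta_i=eY_iI\beta_i+ie\,x_iI(\mathsf h-\lambda)\beta_i+O(n^{-\infty}).$$
The second term on the right is $O(n^2\sigma n^{-4+4\kappa})=o(n^{-4})$.

We now define
$$\Phi^\#_\xi=\mathcal U\Big(I\xi+I\xi'+ie\sum_ix_iI\beta_i\Big).$$
Applied to the two correctors, the terms of (14) other than $H^0$ produce remainders $R_i=O(n^{-5+8\kappa})$. Together with (15), this gives $(\mathcal U^*H^\#\mathcal U-\lambda)\mathcal U^*\Phi^\#_\xi\equiv I\xi_{\rm res}$.

The statements other than (13) follow from the size of the correctors and from $\|f_x\|=O(n^{-1+4\kappa})$. Finally, Lemma 8 and Assumption 1 give
$$\lambda-\mathsf E_n=\varepsilon_n\big(n(\ell+k)-\tfrac32\ell^2+\delta k+o(1)\big),$$
which proves (13). ∎

### 4.5 Step 5: Transfer to the cavity

We claim that, uniformly for $x\in D$, $|t|\le L/4$ and $r\in\{0,1\}$,
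$$\big\|\omega_L^r\mathrm e^{it\omega_L}\chi_{\rm h}(\omega_L)G^L_x-\omega^r\mathrm e^{it\omega}G'_x\big\|_{L^2(\mathbb R^3)}=O(n^{-\infty}).\tag{16}$$
By (8) we may drop $\mathsf p'$. Let $f=\operatorname{curl}\operatorname{curl}(\varphi(\cdot-x)\mathbf e_i)$. The two vectors are then $F(\omega_L)f$ and $F(\omega)f$, with
$$F(\lambda)=2^{-1/2}\lambda^{r-5/2}\mathrm e^{it\lambda}\chi_{\rm h}(\lambda).$$
For $|t'|\le L/2$, the free wave $\cos(t'\omega)f$ is smooth, divergence free and compactly supported in the cavity. By uniqueness it equals $\cos(t'\omega_L)f$.

Write $F(\lambda)=\int\hat F(t')\cos(t'\lambda)\,dt'$. Integration by parts gives $|\hat F(t')|\le C_k\sigma^{-3/2}(\sigma|t'|)^{-k}$ for $|t'|\ge L/2$. This proves (16). Moreover, the parts of both vectors at frequencies above $n$ are $O(n^{-\infty})$, because $\omega_L^{2k}f=\omega^{2k}f=(-\Delta)^kf$.

Define a contraction $\iota:\mathfrak h'\oplus\mathfrak s\to\mathfrak h_L$ by
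$$\iota(f,w)=\iota_1f+\chi_{\rm s}(\omega_L)w,\qquad\iota_1=\chi_{\rm h}(\omega_L)1(\omega_L\le n)\,\mathsf p_L\,1(\omega\le n).$$
With $G^\#_x=(G'_x,G^{\rm s}_x)$, (16) and $\chi_{\rm h}^2+\chi_{\rm s}^2=1$ give
$$\iota G^\#_x=G^L_x+O(n^{-\infty}),\qquad\iota^*G^L_x=G^\#_x+O(n^{-\infty}),\qquad x\in D.\tag{17}$$
The operator $B=\omega_L\iota-\iota(\omega\oplus\omega_L)$ vanishes on $\mathfrak s$. On $\mathfrak h'$ it satisfies the hypotheses of Lemma 9(ii), again by (16).

Put $\Phi_\xi=\Gamma(\iota)\Phi^\#_\xi$, extended by zero outside $D$. Let $\|\Theta\|_+^2=(H_L+\|V\|_\infty+1)[\Theta]$, and let $\|\cdot\|_-$ be the dual norm.

**Lemma 11.** *For every finite sum $\xi$,*
$$\|(H_L-\mathsf E_n)\Phi_\xi-\varepsilon_n\Phi_{H_{\rm eff}\xi}\|_-=o(n^{-4}).\tag{18}$$
*Moreover $\Phi_\xi=J_n\xi+o(1)$, $X\Phi_\xi=\Phi_{X\xi}+o(1)$ and $\|J_n\xi\|\to\|\xi\|$.*

*Proof.* In both models $N_f$ is bounded by $CL$ times the field energy. Since $\iota$ involves only frequencies up to $n$, the maps $\Gamma(\iota)$ and $\Gamma(\iota^*)$ preserve finite energy.

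Let $\|\Theta\|_+\le1$. Set $\Theta^\#=\tilde\chi\,\Gamma(\iota^*)\Theta$, where $\tilde\chi\in C_c^\infty(D)$ is a function of $x/r_n$ equal to one near the support of $\chi_D$. For $x\in D$,
$$\mathcal A(G^L_x)\Gamma(\iota)-\Gamma(\iota)\mathcal A(G^\#_x)=a^\dagger(G^L_x-\iota G^\#_x)\Gamma(\iota)+\Gamma(\iota)\,a(\iota^*G^L_x-G^\#_x).$$
This identity, its adjoint and (17) show that $\|Y^\#\Theta^\#\|\le C$. They also show that the kinetic parts of $\langle\Theta,H_L\Phi_\xi\rangle$ and $\langle\Theta^\#,H^\#\Phi^\#_\xi\rangle$ differ by $O(n^{-\infty})$.

Since $\mathbf a\Gamma(\iota)=(\iota\otimes\Gamma(\iota))\mathbf a$, the field energy parts differ by
$$\big\langle\mathbf a\Theta,\,(B\otimes\Gamma(\iota))\,\mathbf a\Phi^\#_\xi\big\rangle .$$
This is $O(n^{-\infty})$, by Lemma 9(ii) and the form of $\Phi^\#_\xi$. The potentials differ by $o(n^{-4})$ on $D$. So (18) follows from (13).

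The claim on $X$ follows from Lemma 10, because $\iota(0,b)=b$ and $\iota^*b=(0,b)$.

To identify $\Phi_\xi$, consider $f=\operatorname{curl}\operatorname{curl}w$ with $w\in C_c^\infty$. Such vectors are dense in $\mathfrak h_\infty$. For $x\in D$ and large $n$, the translate of $f$ by $x$ lies in $\mathfrak h_L\cap\mathfrak h_\infty$, and its images under $\omega^{\pm2}$ and $\omega_L^{\pm2}$ are uniformly bounded. Hence both $\iota_1$ and $\mathsf p_L-|b\rangle\langle b|$ change it by $o(1)$. By density,
$$\Gamma(\iota_1)\psi^x_*=\psi_*^x+o(1)=\Gamma(\mathsf p_L-|b\rangle\langle b|)\psi^x_*+o(1)$$
in $\mathcal F(L^2(\mathbb R^3;\mathbb C^3))$, uniformly on $D$. The ranges of both one-photon maps are orthogonal to $b$. The remaining claims now follow from (5), (9) and $\psi_\tau\to\psi_*$. ∎

### 4.6 Step 6: The dynamics

Let $\mathsf P=1(|H_L-\mathsf E_n|\le1)$ and $\tilde J\xi=\mathsf P\Phi_\xi$. By (18), $\|(H_L-\mathsf E_n)\Phi_\xi\|_-=O(n^{-3})$, so $\|(1-\mathsf P)\Phi_\xi\|_+=O(n^{-3})$. Also $\|X\Theta\|\le CL^{1/2}\|\Theta\|_+$. Therefore, for every finite sum $\xi$, we have in norm
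$$\tilde J\xi=J_n\xi+o(1),\quad\varepsilon_n^{-1}(H_L-\mathsf E_n)\tilde J\xi=\tilde JH_{\rm eff}\xi+o(1),\quad X\tilde J\xi=\tilde JX\xi+o(1).\tag{19}$$

Since $J_n$ is a contraction, it is enough to prove the theorem for $\xi=|\ell,k\rangle$. Expand $U^u_n(t)\xi$ in a Dyson series around the diagonal part of $H_{\rm eff}$. The $r$-th term changes $\ell$ and $k$ by at most $r$, and its norm is at most
$$\frac{1}{r!}\sqrt{\frac{(k+r)!}{k!}}\,\Big(C\int_0^t(\gamma+|u|)\Big)^r .\tag{20}$$
Given $\eta>0$, some partial sum $\xi_r(t)$ is therefore within $\eta$ of $U^u_n(t)\xi$, and solves the effective equation up to a remainder of $L^1$ norm at most $\eta$. Both $\xi_r$ and the remainder lie in a finite-dimensional space that does not depend on $n$, $u$ or $t$.

On that space (19) holds uniformly. Duhamel's formula gives
$$\|\Upsilon^u_n(t)\tilde J\xi-\tilde J\xi_r(t)\|\le\eta+o(1),$$
uniformly in $u$ and $t$. As $\eta$ is arbitrary, Theorem 1 is proved. ∎

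## 5. Proofs of Theorems 2 and 3

### 5.1 Reduction to two levels

Let $H_{\rm d}$ be the diagonal part of $H_{\rm eff}$, and let $W=\gamma(Sa+S^*a^\dagger)+uX$. The compression of $H_{\rm d}+W$ to the levels $\ell=0,-1$ is the controlled Jaynes–Cummings Hamiltonian $H_{\rm d}+W_{\rm JC}$. Let $\xi(t)$ be its solution. By (20), $\|(a^\dagger a+1)\xi(t)\|\le C$ for $t\le T/\gamma$.

On the two-level subspace,
$$W-W_{\rm JC}=\gamma\Lambda,\qquad\Lambda=|1\rangle\langle0|\,a+|-2\rangle\langle-1|\,a^\dagger .$$
The two terms of $\Lambda$ are eigenvectors of $[H_{\rm d},\cdot\,]$ with eigenvalues $-\delta-\frac32$ and $\delta-\frac92$. Both have modulus at least $2$. So $[H_{\rm d},Z]=-\Lambda$ for a combination $Z$ of these terms with bounded coefficients, and
$$(H_{\rm d}+W-i\partial_t)(1+\gamma Z)\xi(t)=\gamma\,(WZ-ZW_{\rm JC})\xi(t).$$
The right side has norm at most $C\gamma(\gamma+|u|)$. Hence $\|U^u_n(t)\xi-\xi(t)\|\le C\gamma$, and Theorem 1 gives the upper bound for the Jaynes–Cummings model.

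The same computation applies to $\Lambda=\sigma_+a^\dagger+\sigma_-a$, with eigenvalues $\pm(2n+\delta+\frac32)$. It gives $\|R^u_n(t)\xi-\xi(t)\|\le C\gamma/n$; compare [BFHL].

For the lower bound, take $u=0$ and $\xi=|-1,0\rangle$. The Jaynes–Cummings solution only changes its phase. With $y=\frac12|\delta-\frac92|\in[1,2]$, the Dyson series gives
$$|\langle-2,1|\,\mathrm e^{-iH_{\rm rot}}\,|-1,0\rangle|=\gamma\,\frac{\sin y}{y}+O(\gamma^2)\ge\frac\gamma3$$
for small $\gamma$. Theorem 1 and the asymptotic isometry of $J_n$ conclude the proof of Theorem 2. ∎

Thus the counter-rotating terms of (1) contribute $O(\gamma/n)$, while the neglected atomic levels contribute an error of order $\gamma$. In this limit the Rabi model is no more accurate than the Jaynes–Cummings model.

### 5.2 Controllability

Given $t\ge0$ and $\vartheta\in\mathbb R$, choose positive times $t_n\to t$ with $nt_n=\vartheta$ modulo $2\pi$. Then $U^0_n(t_n)\to\mathrm e^{-i\vartheta\mathsf N}\mathrm e^{-itH_{\rm rot}}$ strongly. For $\beta\ge0$, the control $u=\beta n^2$ applied for a time $n^{-2}$ gives $\mathrm e^{-i\beta X}$ in the limit.

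So every finite product of these operators is a strong limit of propagators $U_n^u$, with bounded time and bounded $\|u\|_{L^1}$. Let $\mathcal G$ be the strong closure, in the unitary group, of these products multiplied by phases. By Theorem 1, it suffices to show that $\mathcal G$ acts transitively on the finite sums of norm one.

The set $\mathcal G$ is a group. Indeed, conjugation by $\mathrm e^{i\pi\mathsf N}$ reverses $X$. Moreover $H_{\rm rot}$ has compact resolvent on each eigenspace of $\mathsf N$, so negative times are recovered by recurrence [Ke, Proposition 3.1].

Let $\mathcal L$ be the set of self-adjoint operators whose unitary groups lie in $\mathcal G$. It is stable under real multiples, conjugation by $\mathcal G$, essentially self-adjoint sums (by Trotter's formula), and limits on a core of the limit operator. It contains $H_{\rm rot}$, $\mathsf N$ and all the quadratures of the mode.

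Identify $\ell^2(\mathbb Z)$ with $L^2$ of the circle, so that $S=\mathrm e^{i\theta}$. Conjugate $H_{\rm rot}$ by the displacement $a\mapsto a+Rz$, remove the constant, divide by $R$ and let $R\to\infty$. Subtracting a quadrature, we find $\cos\theta,\sin\theta\in\mathcal L$.

Next we use the saturation argument of [DN]. If a real trigonometric polynomial $f$ lies in $\mathcal L$, then so does
$$\lim_{R\to\infty}R^{-2}\mathrm e^{-iRf}H_{\rm rot}\,\mathrm e^{iRf}=-\tfrac32(f')^2 .$$
By polarization and induction, $\mathcal L$ contains all real trigonometric polynomials. Hence $S\in\mathcal G$, and $\ell\in\mathcal L$ because $R^{-1}(S^{-R}H_{\rm rot}S^R+\frac32R^2)\to-3\ell$. Thus $a^\dagger a\in\mathcal L$. The operators $H_{\rm rot}\pm\mathrm e^{i\pi\ell}H_{\rm rot}\mathrm e^{-i\pi\ell}$ then show that $\ell^2$ and $\Sigma=Sa+S^*a^\dagger$ belong to $\mathcal L$.

The bounded elements of $i\mathcal L$ form a strongly closed real Lie algebra [Ke, Proposition 2.4]. Their complex span $\mathfrak g$ is therefore a weakly closed Lie algebra, stable under adjoints and under conjugation by $\mathcal G$. Write $E_{jm}=|j\rangle\langle m|$. The Fourier coefficients in $t$ of $\mathrm e^{it\ell^2}S\mathrm e^{-it\ell^2}$ are the operators $E_{j+1,j}$. Taking adjoints and commutators, $E_{jm}\in\mathfrak g$ for all $j\ne m$.

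Consider the set $\mathcal M$ of bounded operators $B$ on the mode such that $E_{jm}\otimes B\in\mathfrak g$. Commutators with matrix units show that it does not depend on the pair $j\ne m$. It is a von Neumann algebra, since $[E_{12}\otimes B,E_{23}\otimes B']=E_{13}\otimes BB'$. It contains the off-diagonal entries of every $A\in\mathfrak g$, since $[E_{jm},[E_{jm},A]]=-2E_{jm}AE_{jm}$.

As $t\to0$, the $(-1,1)$ entry of $t^{-1}\mathrm e^{it\Sigma}E_{01}\mathrm e^{-it\Sigma}$ tends to $ia^\dagger$ on finite sums, and its adjoint tends to $-ia$. So $\mathcal M$ contains the Weyl operators, and hence all bounded operators.

Thus $\mathfrak g$ contains $|j,k\rangle\langle m,k'|$ whenever $j\ne m$. It follows that $\mathcal G$ contains the special unitary group of each finite box of basis vectors. This proves Theorem 3. ∎

## Appendix: the free electron at small momentum

Constants depend only on $\varphi$. We add the scale $s=2$ by setting $\mathcal F_2=\mathbb C$ and $K_2(P)=P^2/2$, and by counting all photons as lying below that scale. If $A$ is the part of the vector potential below $s$, possibly with a reduced form factor, then
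$$A^2\le Cs\,(H_{<s}+s).\tag{21}$$
Indeed, $\|\omega^{-1/2}1(\omega<s)G_0\|^2\le Cs$ and $\|1(\omega<s)G_0\|^2\le Cs^2$.

We need an operator-valued version of the diamagnetic inequality $E_s(P)\ge E_s(0)$. For the scalar version and the positivity argument behind it, see [Hi, Sp].

**Lemma 12.** *Let $w_1,w_2,w_3$ be self-adjoint operators on an auxiliary Hilbert space, not necessarily commuting. On its tensor product with $\mathcal F_s$,*
$$\tfrac12\sum_i(v_{s,i}-w_i)^2+H_f\ge E_s(0).$$

*Proof.* Use the Gaussian representation of $\mathcal F_s$ in which $\mathcal A(if)$ is a multiplication operator for every real field $f$. For real $f$, the operator $\mathrm e^{i\mathcal A(f)}$ is then a translation, and it preserves positivity. So does $\Gamma(T)$ for every real contraction $T$. Hence $\mathrm e^{-tH_f}$ preserves positivity, and so does
$$\mathrm e^{iyv_{s,i}}=\exp\Big(ie\,\mathcal A\Big(\int_0^y\mathrm e^{y'\partial_i}1(\omega\ge s)G_{i,0}\,dy'\Big)\Big)\,\Gamma(\mathrm e^{y\partial_i}).$$
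Let $|\Psi|$ be the pointwise norm in the auxiliary space. The operator $\mathrm e^{-t(v_{s,i}-w_i)^2/2}$ is a Gaussian average of $\mathrm e^{iyv_{s,i}}\otimes\mathrm e^{-iyw_i}$. Therefore
$$|\mathrm e^{-t(v_{s,i}-w_i)^2/2}\Psi|\le\mathrm e^{-tv_{s,i}^2/2}|\Psi| .$$
Trotter's formula holds for any densely defined form sum of finitely many nonnegative operators [KM]. So the semigroup of the operator in the statement is dominated by $\mathrm e^{-tK_s(0)}$. ∎

*Proof of Proposition 5.* We add one dyadic shell at a time, following Pizzo's method [Pi, FP]. The use of the diamagnetic inequality to bound the velocity is related to [HS].

Assume that $E_{2s}(0)$ is a simple eigenvalue with gap at least $s$. This is trivial for $s=1$. Let $A$, $P_{\rm sh}$ and $H_{\rm sh}$ be the vector potential, momentum and energy of the shell between $s$ and $2s$. On $\mathcal F_s$ consider
$$K(P,\zeta)=\tfrac12(P-v^0-\zeta A)^2+H_f,\qquad v^0=v_{2s}+P_{\rm sh},$$
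so that $K(P,e)=K_s(P)$. By Lemma 12, for real $P$ and $\zeta$,
$$K(P,\zeta)\ge E_{2s}(0)+H_{\rm sh}.\tag{22}$$
The operator $K(0,0)$ conserves the number of photons in the shell. So its lowest eigenvalue is $E_{2s}(0)$, with gap at least $s$.

Put $T_0=K(0,0)-E_{2s}(0)+s$. By (21) and (22), $A^2\le CsT_0$. Apply (22) at $(P,\zeta)=(\pm s^{1/2}\mathbf e_i,0)$ and at $(0,\pm s^{-1/2})$. This gives
$$\pm v^0_i\le Cs^{-1/2}T_0,\qquad\pm\operatorname{Re}v^0\cdot A\le Cs^{1/2}T_0 .$$
Lemma 4 therefore applies for complex $|P|<c_0s^{1/2}$ and $|\zeta|<c_0s^{-1/2}$, with $c_0\le\frac12$ independent of $s$. For $e<c_0$ this closes the induction.

At $\zeta=0$ the eigenvalue and the projection are $E_{2s}(P)$ and $\Pi_{2s}(P)$. The eigenvalue is even in $\zeta$, by conjugation with the parity of the number of photons in the shell. The Schwarz lemma in $\zeta$ gives, for complex $|P|<c_0s^{1/2}$,
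$$|E_s(P)-E_{2s}(P)|\le Ce^2s^2,\qquad\|\Pi_s(P)-\Pi_{2s}(P)\|\le Ces^{1/2}.$$
Take $c_1=c_0/2$. For $|P|\le c_1s^{1/2}$, Cauchy's estimates give
$$|\partial^\beta(E_s-E_{2s})|\le Ce^2s^{2-|\beta|/2}\quad(|\beta|\le4),\qquad\|\nabla(\Pi_s-\Pi_{2s})\|\le Ce .$$
Summing over the scales, we see that $E_s(0)$, $\nabla^2E_s(0)$ and $\Pi_s(0)$ converge at the stated rates. Their limits define $E_*$, $m_*^{-1}$ and $\psi_*$.

The same sums show that $\nabla^2E_s=1+O(e^2)$, and that $\Pi_s(0)$ is within $Ce$ of the vacuum projection. They also show that $\nabla\Pi_s$ and the fourth derivatives of $E_s$ are $O(\lambda_s)$. Taylor's formula for the even function $E_s$ gives the remaining estimate. ∎

*Proof of Proposition 6.* Put $c_2=c_1/2$.

**Case $|P|\ge c_2\tau^{1/2}$.** For dyadic $s\ge\tau$, let $A$ be the vector potential below $s$ and let $Y=P-v_s-P_{<s}$. We have
$$\tfrac12(Y-eA)^2=\tfrac14Y^2+\tfrac14(Y-2eA)^2-\tfrac12e^2A^2 .$$
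For small $e$, Lemma 12 and (21) give
$$K(P)\ge E_s(0)+\tfrac12\big[E_s(P-P_{<s})-E_s(0)\big]+\tfrac34H_{<s}-Ce^2s^2,$$
and the bracket is nonnegative.

If $|P|\le c_2$, choose $s$ with $\frac12c_2s^{1/2}\le|P|\le c_2s^{1/2}$. Where $H_{<s}\le|P|/2$ the bracket is at least $P^2/16$. Elsewhere $H_{<s}/4\ge P^2/32$. For small $e$ we obtain
$$K(P)\ge E_*+P^2/64+\tfrac12H_{<\tau}.$$
If $|P|>c_2$, the choice $s=2$ gives the same bound with $c_2^2$ in place of $P^2$. Both bounds imply the claim when $c\le c_2^2/128$.

**Case $|P|<c_2\tau^{1/2}$.** Take $s=\tau$ in the definitions of $A$ and $Y$. Write $H_<$ and $P_<$ for $H_{<\tau}$ and $P_{<\tau}$, and put $d=\tau^2\lambda_\tau^2$. Then
$$K(P)-E_\tau(P)\ge T-eW,\qquad T=K_\tau(P-P_<)+H_<-E_\tau(P),\qquad W=\operatorname{Re}Y\cdot A .$$
The operator $T$ commutes with $H_<$ and $P_<$. Where $H_<\ge\tau$, Lemma 12 gives $T\ge\frac12H_<+\frac\tau4$. Where $H_<<\tau$, Proposition 5 gives $T\ge\frac12H_<+\frac\tau2(1-\Pi_\tau(P-P_<))$. Using the bound on $\nabla\Pi_\tau$, we conclude that
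$$T\ge\tfrac12H_<,\qquad T\ge\tfrac12H_<+\tfrac\tau4\big(1-\Pi_\tau(P')\big)-Cd\quad\text{for }P'\in\{0,P\}.\tag{23}$$
Lemma 12, applied to $\frac12(Y\pm\tau^{-1/2}A)^2$, and (21) give
$$\pm W\le C\tau^{1/2}(T+\tau).\tag{24}$$

For a unit vector $\psi$ in the form domain, put $t=T[\psi]+d$ and
$$\psi'=\big(\Pi_\tau(P)\otimes1(H_<\le\tau)\big)\psi,\qquad\psi''=\psi-\psi' .$$
The compression of $P-v_\tau$ to $\operatorname{Ran}\Pi_\tau(P)$ is $\nabla E_\tau(P)$. Hence
$$T[\psi']=\big(H_<-\nabla E_\tau(P)\cdot P_<+\tfrac12P_<^2\big)[\psi']\le2H_<[\psi']\le\min\big(2\tau,\,4T[\psi]\big).$$
Together with (23), this gives $(T+\tau)[\psi'']\le Ct$.

The same compression, and the transversality of the field, give
$$W[\psi']=2\operatorname{Re}\big\langle(\nabla E_\tau(P)-P_<)\psi',\ a\big(1(\omega<\tau)\chi G_0\big)\psi'\big\rangle .$$
Thus $|W[\psi']|\le C\tau H_<[\psi']^{1/2}\le C\tau t^{1/2}$. We bound the terms containing $\psi''$ by (24) and the Cauchy–Schwarz inequality. Since $\tau^2\le t$, this yields
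$$|W[\psi]|\le C\big(\tau t^{1/2}+\tau^{1/2}t\big)\le Ct .$$
For $e$ small, independently of $\tau$, we obtain $K(P)\ge E_\tau(P)+\frac12T-\frac12d$. The claim follows from (23) with $P'=0$ and from Proposition 5. ∎

## References

[BCFFS] V. Bach, T. Chen, J. Faupin, J. Fröhlich, I. M. Sigal, *Effective dynamics of an electron coupled to an external potential in non-relativistic QED*, arXiv:1202.3189.

[BCFS] V. Bach, T. Chen, J. Fröhlich, I. M. Sigal, *The renormalized electron mass in non-relativistic quantum electrodynamics*, J. Funct. Anal. 243 (2007).

[BFHL] D. Burgarth, P. Facchi, R. Hillier, M. Ligabò, *Taming the rotating wave approximation*, Quantum 8 (2024).

[BMPS] U. Boscain, P. Mason, G. Panati, M. Sigalotti, *Controllability of spin-boson systems*, arXiv:1503.05937.

[DB] D. De Bernardis, P. Pilar, T. Jaako, S. De Liberato, P. Rabl, *Breakdown of gauge invariance in ultrastrong-coupling cavity QED*, arXiv:1805.05339.

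[DN] A. Duca, V. Nersesyan, *Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation*, J. Eur. Math. Soc. (2025).

[FP] J. Fröhlich, A. Pizzo, *Renormalized electron mass in nonrelativistic QED*, Comm. Math. Phys. 294 (2010).

[GLL] M. Griesemer, E. H. Lieb, M. Loss, *Ground states in non-relativistic quantum electrodynamics*, Invent. Math. 145 (2001).

[Hi] F. Hiroshima, *Fiber Hamiltonians in non-relativistic quantum electrodynamics*, J. Funct. Anal. 252 (2007).

[HS] D. Hasler, O. Siebert, *Ground states for translationally invariant Pauli–Fierz models at zero momentum*, arXiv:2007.01250.

[JC] E. T. Jaynes, F. W. Cummings, *Comparison of quantum and semiclassical radiation theories with application to the beam maser*, Proc. IEEE 51 (1963).

[Ka] T. Kato, *Perturbation Theory for Linear Operators*, Springer.

[Ke] M. Keyl, *Quantum control in infinite dimensions and Banach–Lie algebras: pure point spectrum*, arXiv:1812.09211.

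[Kl] P. Kling et al., *What defines the quantum regime of the free-electron laser?*, New J. Phys. 17 (2015).

[KM] T. Kato, K. Masuda, *Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals*, J. Math. Soc. Japan 30 (1978).

[Pi] A. Pizzo, *One-particle (improper) states in Nelson's massless model*, Ann. Henri Poincaré 4 (2003).

[PP] L. Pinna, G. Panati, *Approximate controllability of the Jaynes–Cummings dynamics*, arXiv:1712.05666.

[Sp] H. Spohn, *Dynamics of Charged Particles and Their Radiation Field*, Cambridge University Press, 2004.

[Te] L. Tenuta, *Quasi-static limits in nonrelativistic quantum electrodynamics*, arXiv:0707.1215.

[TS] S. Teufel, H. Spohn, *Semi-classical motion of dressed electrons*, arXiv:math-ph/0010009.
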